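# A Counting Proof of Arbitrary Aggregation Accuracy for Byzantine SGD

Claude

*Autonomous unpublished manuscript*

**Abstract**

In distributed Stochastic Gradient Descent (SGD), a server estimates a gradient from the answers of $n$ workers. The estimate has the Arbitrary Aggregation Accuracy (AAA) property if its expected error tends to zero as $n$ grows. Maurer proved that his Compass scheme has this property for any fixed fraction $f<1/2$ of Byzantine workers. In his model, the sampled gradients are i.i.d. and unbiased, and the Byzantine workers are designated before the server randomly forms groups of workers.

We give a half-page proof of this theorem, for the same scheme and under the same hypotheses. It consists of one count and one variance computation, and uses no concentration inequality or limit theorem. It also gives an explicit error bound, which is $O(n^{-1/4})$ for a fixed finite dataset, parameter vector and $f$.

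**Keywords and phrases** Byzantine failures, gradient aggregation, majority vote, elementary proofs

## 1 Introduction

The expensive part of SGD is the evaluation of gradients, so a *parameter server* often delegates it to many *workers*. If the workers are reliable, the server can average their answers, and the sampling noise fades as workers are added. If some workers are *Byzantine* [7], meaning that they may answer anything, averaging fails: a single worker can dictate the result [1].

Two families of defenses have been studied. The first replaces the average by a robust rule. In [1], the server keeps an answer that lies close to many others. In [11], it takes a median or a trimmed mean in each coordinate. The second family assigns the same computation to several workers. In [2], this redundancy allows exact recovery of the gradient. In [8], workers vote within random groups and the votes go to a robust aggregator, with guarantees when the Byzantine fraction is below a universal constant.

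### The Arbitrary Aggregation Accuracy (AAA) property

In [6], Maurer asked for an aggregate $A_n$ whose expected distance to the true gradient $G$ vanishes as the number $n$ of workers grows, although a fixed fraction $f$ of them is Byzantine. His scheme, Compass, forms $N=\lfloor\sqrt n\rfloor$ random groups of $N$ workers. It takes a majority vote in each group, averages the votes, and clips the average. His main result [6, Theorem 4] is that this works for every $f<1/2$.

The proof in [6] is the only earlier proof of this theorem that we know. It has four stages:

1. Hoeffding's inequality controls the groups in an auxiliary model with independent failures.
2. Four random "games" and a second use of Hoeffding's inequality transfer this to a fixed number of failures.
3. A limit argument, coordinate by coordinate, handles the clipping.
4. The law of large numbers supplies the hypothesis of that limit argument.

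A standard shortcut for the first two stages is to quote the hypergeometric tail bound of Hoeffding [5] and Chvátal [3]. Random committees are analyzed in this way in [10], for instance. The work then moves into the quoted theorem, whose proofs in [3, 5] compare moments of sampling with and without replacement and then optimize an exponential bound.

### Our contribution

We show that neither route is needed, because Compass has groups of size at most $\sqrt n$. At that size, at least half of all lists of $N$ workers contain no repetition. We can therefore ignore the requirement that the members of a group be distinct, at the cost of a factor 2, and count the bad lists directly. This count (Lemma 1) replaces stages 1 and 2. One inequality, valid in every execution, and the variance of an average then replace stages 3 and 4 (Theorem 2).

Section 2 fixes the model, and Section 3 recalls Compass. Section 4 contains the entire proof. Section 5 draws two further consequences from it, and Section 6 concludes.

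### Remarks and clarifications

- The scheme and the theorem are Maurer's. So is the plan of separating the executions in which all votes are reliable from the rare ones in which clipping limits the damage.
- Both ingredients of our count are classical. Comparing sampling with and without replacement through the chance of a repetition is the birthday argument (see [4]). Bounding each losing pattern of a vote by the balanced pattern is the textbook proof of majority amplification [9, Lemma 10.5]. Our contribution is to observe that they suffice here.
- Lemma 1 is not a new inequality: the bounds of [3, 5] imply it, even without the factor 2. We do not use those bounds.
- Lemma 2 of [6] is stated for a population of exactly $N^2$ workers. Our count treats every $n$ directly, square or not.

## 2 Preliminaries

### 2.1 Setting

A model with parameters $P\in\mathbb R^d$ is trained on a dataset of $m$ elements, with loss function $L$. We study one step of the descent, so $P$ is fixed, and so is $G=\nabla L(P)\in\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean.

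### 2.2 Stochastic gradients

Fix a batch size $M$. A *random pick* $Z$ is a random set of $M$ indices from $\{1,\dots,m\}$. It yields an estimate $V(Z)\in\mathbb R^d$, the gradient at $P$ of the loss evaluated on the picked elements.

As in the proof of [6, Theorem 4], picks are independent and identically distributed, and the estimate is unbiased:
$$\mathbb E[V(Z)]=G.$$
Unbiasedness holds, for example, when the loss is an average over the elements and the pick is uniform. There are finitely many possible picks, so
$$\sigma^2=\mathbb E\|V(Z)-G\|^2$$
is automatically finite. It does not depend on $n$.

### 2.3 Failure model

Fix $f\in[0,1/2)$. Out of the $n$ workers, $k\le fn$ are Byzantine, and the others are correct. As in [6], the set of Byzantine workers is determined before the server draws the groups of the current step. Their messages are unrestricted: they may be coordinated, and may depend on all the groups and all the picks.

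### 2.4 The AAA property

A scheme with output $A_n$ has the AAA property if, however the Byzantine workers behave,
$$\lim_{n\to\infty}\mathbb E\|A_n-G\|=0.$$

## 3 The Compass aggregation scheme

We recall the notation (3.1) and the scheme (3.2) of [6], then explain what has to be estimated (3.3).

### 3.1 Definitions

Let $N=\lfloor\sqrt n\rfloor$.

- A *random split* is a uniformly random sequence $(W_1,\dots,W_N)$ of disjoint groups of $N$ workers. By symmetry, each $W_i$ is a uniformly random $N$-element subset of the $n$ workers.
- For a collection $S$ of vectors, counted with multiplicity, $Maj(S)$ is the vector that makes up more than half of $S$. If there is none, it is the zero vector.
- $Cut(V,x)$ is obtained by moving each coordinate of $V$ to the nearest point of $[-x,x]$.

### 3.2 Description of the aggregation scheme

1. The server draws a random split $(W_1,\dots,W_N)$ and random picks $Z_1,\dots,Z_N$.
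2. It gives $P$ and $Z_i$ to the members of $W_i$.
3. Every correct member of $W_i$ answers $V_i=V(Z_i)$.
4. Let $S_i$ consist of the $N$ answers from $W_i$, a missing answer counting as zero. The server performs its descent step with
$$A_n=Cut\left(\frac1N\sum_{i=1}^N Maj(S_i),\ \sqrt N\right).$$

### 3.3 General idea

Call a group *bad* if at least half of its members are Byzantine. We compare $A_n$ with the average that a failure-free system would compute. Without bad groups, $A_n$ is at least as accurate as that average, once $N$ is large. With a bad group, clipping keeps the error within $O(\sqrt N)$. It is thus enough to show that bad groups are very rare.

## 4 Analysis

Let $\rho=2\sqrt{f(1-f)}$. Since $\rho^2=1-(1-2f)^2$, we have $\rho<1$.

▶ **Lemma 1.** *For every $n\ge1$, each group $W_i$ is bad with probability at most $2\rho^N$.*

**Proof.** Consider the $n^N$ ordered lists of $N$ workers, with repetitions allowed. As $N^2\le n$, at most $\binom N2 n^{N-1}\le n^N/2$ of them contain a repetition. Hence $W_i$, written in a uniformly random order, is uniform over a set of at least $n^N/2$ lists.

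We now count all lists with Byzantine workers in at least half of the positions. Fix a set of $j\ge N/2$ positions. The number of lists whose Byzantine entries occupy exactly these positions is
$$k^j(n-k)^{N-j}\ \le\ \big(k(n-k)\big)^{N/2}\ \le\ (\rho n/2)^N.$$
The first inequality holds because $k\le n-k$, and the second because $k\le fn$ and $x(n-x)$ increases on $[0,n/2]$. There are at most $2^N$ sets of positions, hence at most $(\rho n)^N$ such lists. Dividing by $n^N/2$ gives the result. ◀

▶ **Theorem 2.** *In the setting of Section 2, Compass has the AAA property for every $f<1/2$. More precisely, as soon as $N\ge\|G\|^2$, every behavior of the Byzantine workers satisfies*
$$\mathbb E\|A_n-G\|\ \le\ \frac{\sigma}{\sqrt N}+4\sqrt d\,N^{3/2}\rho^N.$$

**Proof.** Let $H=\frac1N\sum_{i=1}^N V(Z_i)$, and let $K$ be the number of bad groups. The cube $Q=[-\sqrt N,\sqrt N]^d$ contains $G$ and $A_n$, so $\|A_n-G\|\le2\sqrt{dN}$ always holds.

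If $K=0$, then $Maj(S_i)=V_i$ for all $i$, and $A_n=Cut(H,\sqrt N)$. Since $G\in Q$, cutting can only bring each coordinate of $H$ closer to that of $G$, so $\|A_n-G\|\le\|H-G\|$. Therefore, in every execution,
$$\|A_n-G\|\ \le\ \|H-G\|+2\sqrt{dN}\,K. \tag{1}$$

The vectors $V_i-G$ are independent and centered, so
$$\big(\mathbb E\|H-G\|\big)^2\le\mathbb E\|H-G\|^2=\sigma^2/N.$$
By Lemma 1, $\mathbb E[K]\le2N\rho^N$. Taking expectations in (1) gives the stated bound. It tends to $0$ as $n\to\infty$, because $N\to\infty$ and $\rho<1$. ◀

## 5 Complements

The proof of Maurer's theorem is complete. This section records two more facts that follow from the same comparison between $A_n$ and $H$.

### 5.1 Arbitrary distributions

Finiteness of the dataset served only to make $\sigma$ finite. The AAA property does not require this.

▶ **Theorem 3.** *In the failure model of Section 2.3, suppose that the $V_i$ are i.i.d. with any fixed law such that $\mathbb E\|V_1\|<\infty$ and $\mathbb E[V_1]=G$. Then Compass has the AAA property.*

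**Proof.** Lemma 1 and (1) are unchanged, so we only need $\mathbb E\|H-G\|\to0$. This is the usual truncation argument. For $t>0$, split each $V_i$ into $V_i\mathbf 1_{\{\|V_i\|\le t\}}$ and $V_i\mathbf 1_{\{\|V_i\|>t\}}$, and center both parts. Apply the variance computation to the first parts and the triangle inequality to the second parts:
$$\mathbb E\|H-G\|\le \frac t{\sqrt N}+2\,\mathbb E\big[\|V_1\|\mathbf 1_{\{\|V_1\|>t\}}\big].$$
Let $N\to\infty$, and then $t\to\infty$. ◀

### 5.2 Aggregation error

For a finite dataset, the mean squared error of Compass is determined up to a term exponentially small in $N$.

▶ **Theorem 4.** *In the setting of Section 2, suppose that $N\ge\max_Z\|V(Z)\|^2$. Then every behavior of the Byzantine workers satisfies*
$$\left|\,\mathbb E\|A_n-G\|^2-\frac{\sigma^2}N\right|\le8dN^2\rho^N.$$
*In particular, $\sqrt n\;\mathbb E\|A_n-G\|^2\to\sigma^2$.*

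**Proof.** All values of $V(Z)$ lie in the cube $Q$, so by convexity $H$ and $G$ do too. Thus $\|A_n-G\|^2$ and $\|H-G\|^2$ both lie in $[0,4dN]$. When $K=0$ they are equal, since then $A_n=H$. They therefore differ by at most $4dNK$. Take expectations, using $\mathbb E\|H-G\|^2=\sigma^2/N$ and $\mathbb E[K]\le2N\rho^N$. The limit follows from $N/\sqrt n\to1$. ◀

## 6 Conclusion

The AAA property of Compass follows from a count of lists and the variance of an average. The group size $\lfloor\sqrt n\rfloor$, chosen in [6] to balance replication against averaging, is also what keeps the count elementary.

Maurer asked how fast the error of an aggregation scheme can vanish. Theorem 4 gives the speed for Compass itself, in mean square and on a finite dataset. We have not addressed the best speed over all schemes.
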